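# Exact Conditions for Causal Discovery from Multiple Data Sets with Non-Identical Variable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that several data sets measure different parts of one linear non-Gaussian acyclic model, and that the noise distributions may change between them. Huang, Zhang, Gong, and Glymour (2020) gave a sufficient condition for identifying such a model. We give necessary and sufficient conditions. Their hypotheses force every data set to contain all sinks of the causal graph. For all designs with this property, and for all designs that admit a junction tree, we show that a rank-faithful model is identifiable if and only if certain sets of descendants are connected by joint measurements. The criterion applies to every causal DAG and can be checked in polynomial time. It is necessary for every design, and one part of it determines exactly when finitely many models remain. For unrestricted designs, we characterize generic identifiability through an integer matrix built from the graph. We prove that deciding it is coNP-complete, even when no data set has more than three variables.

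## 1 Introduction

Large systems are usually studied piece by piece. Different groups record different variables on different populations, and many pairs of variables are never recorded together. Before merging such studies, or planning the next one, one needs to know whether the measurements determine the causal model.

Huang et al. (2020) studied this question for linear non-Gaussian acyclic models with shared coefficients and varying noise distributions. Their main theorem gives identifiability when each data set shares two variables with another, and the mixing matrix is nondegenerate on the shared variables. It leaves open which other models and measurement designs are identifiable. We make the following contributions.

- We give a graphical criterion that is **necessary and sufficient** for identifying the causal coefficients, for every DAG, on a class of designs that contains all those covered by Huang et al. The criterion is also exact for designs with a junction tree, which include every pair of data sets, and for generic complete DAGs under any design (Theorem 2).
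- For **every design**, we determine exactly when finitely many models remain (Theorem 2).
- For **every design**, we characterize generic identifiability and prove that deciding it is **coNP-complete** (Theorem 3). Thus no polynomial-time criterion covers all designs unless P = NP.
- We give a sufficient condition that needs no faithfulness and implies the theorem of Huang et al. (Proposition 1 and Corollary 1). It yields a recovery procedure and extends to mixing matrices with confounders or cycles.

## 2 Motivation and Related Work

ION (Tillman, Danks, and Glymour 2008) and COmbINE (Triantafillou and Tsamardinos 2015) combine conditional independence constraints across data sets, and generally leave many graphs possible. With one complete data set, linearity and non-Gaussianity single out the DAG (Shimizu et al. 2006). With one incomplete data set, the remaining ambiguity is well understood (Hoyer et al. 2008; Salehkaleybar et al. 2020; Adams, Hansen, and Zhang 2021; Tramontano et al. 2024; Dai et al. 2026). These results do not address how mixing matrices obtained on different variable sets fit together.

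To our knowledge, Theorem 2 of Huang et al. (2020) is still the strongest identifiability result for that problem. The recent I-CAM-UV method (Suzuki et al. 2026) treats nonlinear additive models and enumerates the consistent DAGs.

The hypotheses of Huang et al. are more restrictive than they first appear. They force all data sets to contain the last two variables of the causal order (Corollary 1). They also exclude every graph with three or more sinks, and every graph in which some other variable has exactly one child. For example, they never apply to the chain $1\to2\to\cdots\to d$ with $d\ge3$. We will see that the pairs $\{i,i+1\}$ identify this chain, although the overlaps are single variables and the noise may shift.

We borrow several ideas. Applying overcomplete independent component analysis (ICA) to each data set and matching columns on overlaps is due to Huang et al. Exchanging whole columns to obtain equivalent models appears in Hoyer et al. and Salehkaleybar et al.; we exchange parts of columns. Our faithfulness assumption is a low-order case of the rank conditions used by Adams et al. and Dai et al. Finally, reassembling columns resembles the lossless join problem for databases (Aho, Beeri, and Ullman 1979). There too, junction trees make gluing tractable (Beeri et al. 1983), while general schemes lead to hard problems (Maier, Sagiv, and Yannakakis 1981).

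## 3 Causal Model for Overlapping Sets of Variables

Let $V=\{1,\dots,d\}$. Let $B=(b_{ij})$ be a real matrix whose graph $G$, with an edge $j\to i$ when $b_{ij}\ne0$, is acyclic. Put $A=(I-B)^{-1}$ and write $A_j$ for its $j$-th column. The entry $a_{ij}$ is the sum, over the paths from $j$ to $i$, of the products of their coefficients.

Paths are directed and may have length zero. Thus each vertex is its own ancestor and descendant, and the word *proper* excludes this case. We write $\mathrm{De}(j)$ for the descendants of $j$. A *sink* is a vertex without children.

A *design* is a list of nonempty sets $S_1,\dots,S_M$ with union $V$, which we also call data sets. The $m$-th data set has the law of

$$X^m=A[S_m]\,E^m, \tag{1}$$

where $A[S_m]$ consists of the rows in $S_m$. The $d$ components of $E^m$ are independent and non-Gaussian, and their laws may depend on $m$. Constants count as Gaussian.

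**Definition 1.** $B$ is *identifiable* from the design if, whatever the noise laws, no model of the form (1) with an acyclic $B'\ne B$ gives the same laws of $X^1,\dots,X^M$.

This is the property that Huang et al. establish. It implies identifiability of $G$, and it imposes no faithfulness on the rival $B'$.

Call a matrix *admissible* if it has unit diagonal and is lower triangular in some ordering of $V$. These are exactly the matrices $(I-B')^{-1}$ with $B'$ acyclic. The *directions* of $A$ on $S$ are the lines spanned by the nonzero columns of $A[S]$, without multiplicity.

**Definition 2.** An admissible matrix is *compatible* with $A$ if it has the same directions as $A$ on every data set. A vector $w\in\mathbb R^V$ is a *patchwork* if, on each data set, it agrees with some multiple, possibly zero, of a column of $A$.

Every column of a compatible matrix is a patchwork. A compatible matrix also has the same directions as $A$ on every subset of a data set.

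Two variables are *neighbors* if some data set contains both. A set $U\subseteq V$ is *connected* if it is empty or if the neighbor graph induced on $U$ is connected. This word does not refer to the edges of $G$.

## 4 Identifiability Conditions

We start from the classical uniqueness theorem for linear mixtures. Forré (2026) gives a modern proof.

**Theorem 1** (Kagan, Linnik, and Rao 1973; Eriksson and Koivunen 2004). *Let the finite sums $\sum_ju_jY_j$ and $\sum_kv_kZ_k$ have the same law. Suppose that in each sum the random variables are independent and nonconstant, and the vectors are nonzero and pairwise non-proportional. If $u_j$ is proportional to no $v_k$, then $Y_j$ is Gaussian.*

**Lemma 1.** *Models with the same data laws have compatible mixing matrices. Conversely, if the noise laws in (1) are infinitely divisible, then every compatible matrix reproduces the data laws with suitable non-Gaussian noise. Hence $B$ is identifiable if and only if $A$ is the only compatible matrix.*

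*Proof.* Merging proportional columns gives $X^m=\sum_\ell v_\ell Z_\ell$, with one term per direction. A Gaussian sum of independent variables has Gaussian summands (Cramér 1936), so each $Z_\ell$ is non-Gaussian. Applying Theorem 1 both ways proves the first claim.

For the converse, let $\gamma_1v_\ell,\dots,\gamma_nv_\ell$ be the columns of $A'[S_m]$ with direction $v_\ell$. Write $Z_\ell$, in law, as a sum of $n$ i.i.d. variables, which are necessarily non-Gaussian. Divide them by $\gamma_1,\dots,\gamma_n$ to obtain the new noise terms. Zero columns receive any non-Gaussian noise. ∎

Our negative results therefore hold for all infinitely divisible noise laws, including the Laplace, gamma, and Student families. The next lemma is the usual normalization step of Shimizu et al. (2006).

**Lemma 2.** *An admissible matrix $A'$ whose columns are multiples of columns of $A$ equals $A$.*

*Proof.* By invertibility, $A'_j=\gamma_jA_{\pi(j)}$ for a permutation $\pi$. Since $a'_{jj}=1$, each $\pi(j)$ is an ancestor of $j$. Acyclicity forces $\pi(j)=j$ for all $j$, and then $\gamma_j=1$. ∎

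To express identifiability through the graph, we exclude accidental cancellations of order one and two.

**Assumption 1 (rank faithfulness).**

(a) $a_{ij}\ne0$ whenever $i\in\mathrm{De}(j)$.

(b) $a_{ij}a_{i'k}\ne a_{ik}a_{i'j}$ whenever $G$ has two vertex-disjoint paths from $\{j,k\}$ to $\{i,i'\}$.

Call $B$ *generic* if its nonzero entries are algebraically independent over $\mathbb Q$. Almost every choice of coefficients on $G$ is generic. Generic coefficients satisfy Assumption 1, because a minor of $A$ is a signed sum over systems of vertex-disjoint paths (Lindström 1973; Gessel and Viennot 1985).

Let $R_c(j)$ be the set of vertices reachable from $j$ by a path that avoids $c$. In particular, $R_c(c)=\emptyset$. Our criterion has two parts.

> **(C1)** Every non-sink is a neighbor of one of its proper descendants, and any two sinks are neighbors.
>
> **(C2)** For every vertex $c$ and all proper ancestors $j,k$ of $c$, with $j=k$ allowed, the set $R_c(j)\cup R_c(k)$ is connected.

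Checking them takes $O(d^3)$ graph searches.

A design is *anchored* if every data set contains all sinks, with no other restriction on overlaps. It is *decomposable* if it has a junction tree, that is, a tree on the data sets in which those containing any given variable form a subtree.

**Theorem 2.** *Suppose that Assumption 1 holds.*

1. *For every design, there are finitely many compatible matrices if and only if (C1) holds.*
2. *For every design, identifiability of $B$ implies (C1) and (C2).*
3. *In each of the following cases, $B$ is identifiable if and only if (C1) and (C2) hold:*
   - *(a) the design is decomposable;*
   - *(b) the design is anchored;*
   - *(c) $G$ is a complete DAG, $B$ is generic, and the design is arbitrary.*

We prove the parts in order.

### Finite Ambiguity

*Proof of Part 1.* Suppose that a non-sink $j$ has no proper descendant among its neighbors. Multiply the off-diagonal entries of $A_j$ by any $\tau\ne0$. This leaves the column unchanged on data sets containing $j$, and rescales it on all others. If instead two sinks $j,k$ are not neighbors, replace $A_j$ by $A_j+\tau A_k$ and order $k$ last. Both constructions give infinitely many compatible matrices.

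Now assume (C1), and let $w$ be a patchwork. Column supports are closed under descendants by Assumption 1(a). Hence

$$w_i\ne0,\quad k\in\mathrm{De}(i),\quad k\text{ a neighbor of }i\quad\Longrightarrow\quad w_k\ne0. \tag{2}$$

By (C1), repeated steps from a vertex to a neighboring proper descendant end at a sink, and the sinks are pairwise neighbors. So every set closed under such steps is connected. This applies to $\operatorname{supp}w$ and to every set $\mathrm{De}(j)\cup\mathrm{De}(k)$.

For neighbors $i,k$ in $\operatorname{supp}w$, we have $w_i/w_k=a_{il}/a_{kl}$ for some $l$. Each column of a compatible matrix has an entry equal to 1. Therefore every nonzero entry of that matrix is a product of at most $d-1$ such ratios, which leaves finitely many possibilities. ∎

### Necessity

Splitting paths according to whether they visit $c$ shows that $a_{ij}=a_{ic}a_{cj}$ for $i\notin R_c(j)$. For $i\in R_c(j)$ this equality fails, by Assumption 1(b) applied with the trivial path at $c$. Thus

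$$\operatorname{supp}(A_j-a_{cj}A_c)=R_c(j). \tag{3}$$

*Proof of Part 2.* Part 1 shows that (C1) is necessary. Suppose that (C2) fails at $c$.

Fix a causal order that lists the ancestors of $c$ first. For each ancestor $h$ of $c$, put $y^h=A_h/a_{ch}$. By (3), $y^h$ and $y^c$ differ exactly on $R_c(h)$. We will change one or two columns of $A$, keeping the first nonzero entry of each on the diagonal. Rescaling then gives an admissible matrix.

*Case 1: $R_c(j)$ is disconnected for some proper ancestor $j$ of $c$.* Let $U$ be a component that does not contain $j$, and let $u$ be the first vertex of $U\cup\{c\}$. Then $u$ is an ancestor of $c$, $u\ne j$, and $R_c(u)\subseteq R_c(j)$. Hence $y^j,y^u,y^c$ agree outside $R_c(j)$.

For $h,h'\in\{j,u,c\}$, let $[h|h']$ be the vector equal to $y^h$ off $U$ and to $y^{h'}$ on $U$. A data set that meets $U$ meets no other component of $R_c(j)$. Therefore $[h|h']$ equals $y^{h'}$ on data sets that meet $U$, and equals $y^h$ on the others.

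- If $y^j$ and $y^u$ differ on $U$, replace columns $j$ and $u$ by $[j|u]$ and $[u|j]$. On each data set, the two columns are either kept or exchanged. The first nonzero entry of $[j|u]$ is at $j$. That of $[u|j]$ is at $u$, by the choice of $u$ and Assumption 1(a).
- If $y^j$ and $y^u$ agree on $U$, replace column $j$ by $[j|c]$. No new direction appears. On data sets that meet $U$, column $u$ still supplies the old direction of column $j$.

In both subcases, the new column $j$ agrees with $y^j$ at $j$ and differs from it on $U$. So the resulting compatible matrix is not $A$.

*Case 2: $R_c(j)$ and $R_c(k)$ are connected, but their union is not.* Then no data set meets both. Say that $j$ precedes $k$, and replace column $j$ by $y^j+y^k-y^c$. On data sets that miss $R_c(k)$, this equals $y^j$. On the others it equals $y^k$, and column $c$ supplies the old direction, since $y^j=y^c$ there. The column changes exactly on $R_c(k)$, which is nonempty and comes after $j$. Again we obtain a compatible matrix other than $A$. ∎

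### Decomposable Designs

The following lemma explains the form of (C2).

**Lemma 3.** *Under Assumption 1, let $v=\alpha A_j+\beta A_k$ with $j\ne k$ and $\alpha\beta\ne0$. Suppose that*

$$Z=\{i\in\mathrm{De}(j)\cup\mathrm{De}(k):v_i=0\}$$

*is nonempty. Then some common descendant $c$ of $j$ and $k$ lies on every path from $\{j,k\}$ to $Z$, and $\operatorname{supp}v=R_c(j)\cup R_c(k)$.*

*Proof.* Assumption 1(a) gives $Z\subseteq\mathrm{De}(j)\cap\mathrm{De}(k)$. The two columns are proportional on $Z$, so by Assumption 1(b) there are no two vertex-disjoint paths from $\{j,k\}$ to $Z$. By Menger's theorem, some vertex $c$ lies on all these paths. It descends from both $j$ and $k$, and it is an ancestor of every vertex of $Z$.

Put $R=R_c(j)\cup R_c(k)$. This set misses $Z$, so $v$ is nonzero throughout $R$. For $i\notin R$ we have $v_i=a_{ic}v_c$. Taking $i\in Z$ gives $v_c=0$, so $v$ vanishes off $R$. ∎

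**Proposition 1.** *Let the design be decomposable. Let $A$ be any real matrix with rows indexed by $V$ such that every linear combination of at most two columns has connected support. Then every patchwork is a multiple of a column.*

*Proof.* Let $w$ be a patchwork. Grow a subtree of the junction tree one data set at a time, and let $W$ be the union of its data sets. We show by induction that $w$ agrees on $W$ with a multiple $u$ of a column. For one data set, this is the definition.

Add a data set $S$, attached to $S'$ in the subtree. On $S$, the vector $w$ agrees with a multiple $u'$ of a column. Deleting the tree edge $SS'$ leaves two subtrees, whose unions are $V_1\supseteq W$ and $V_2\supseteq S$. We have $V_1\cap V_2=S\cap S'$, and no vertex of $V_1\setminus V_2$ is a neighbor of a vertex of $V_2\setminus V_1$.

The vector $u-u'$ vanishes on $V_1\cap V_2$. Its support is connected, so it misses $V_1$ or misses $V_2$. Accordingly, $u'$ or $u$ agrees with $w$ on $W\cup S$. ∎

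*Proof of Part 3(a).* By Part 2, only sufficiency remains, here and in (b) and (c). By Lemma 3, a nonzero combination of at most two columns has support of one of two forms. It is $\mathrm{De}(j)\cup\mathrm{De}(k)$, possibly with $j=k$, or it is one of the sets in (C2). The former is connected by (C1), as shown in Part 1. Now apply Proposition 1 and Lemmas 1 and 2. ∎

### Anchored Designs

Here the overlaps may form cycles, so we use a tree structure in $G$ in place of a junction tree.

*Proof of Part 3(b).* Let $T$ be the set of sinks. Say that $c$ *blocks* $j$ if every path from $j$ to $T$ contains $c$. This is dominance in the reversed graph (see Lengauer and Tarjan 1979).

Blocking is transitive. If $c$ and $c'$ block $j$, and $c$ precedes $c'$, then $c'$ blocks $c$: any path from $c$ to $T$ can be prefixed by a path from $j$ to $c$. Thus the blockers of $j$ form a chain $j,p(j),p(p(j)),\dots$, and $p$ is the parent map of a rooted forest on $V$.

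If $c$ blocks $j$, then $\mathrm{De}(j)$ is the disjoint union of $R_c(j)$ and $\mathrm{De}(c)$. Indeed, a vertex in both would give a path from $j$ to $T$ avoiding $c$. By (3), $A_j=a_{cj}A_c$ on $\mathrm{De}(c)\cup T$. Conversely, every column is nonzero on $T$, and two columns proportional on $T$ have a common blocker by Lemma 3. So two columns are proportional on $T$ exactly when their indices lie in the same tree of the forest.

Let $w\ne0$ be a patchwork. Every data set contains $T$, so $w$ is nonzero on $T$. The indices of the columns proportional to $w$ on $T$ form one tree $J$, with root $\rho$. For $j\in J$, let $y^j$ now denote the multiple of $A_j$ that equals $w$ on $T$. If $j$ blocks $k$, then $y^k=y^j$ on $\mathrm{De}(j)$.

For each data set $S$, choose $k(S)\in J$ such that $w=y^{k(S)}$ on $S$. For $j\in J\setminus\{\rho\}$, put

$$N_j=R_{p(j)}(j)=\mathrm{De}(j)\setminus\mathrm{De}(p(j)).$$

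We claim that

$$i\in N_j,\quad k\in J,\quad y^k_i=y^j_i\quad\Longrightarrow\quad j\text{ blocks }k. \tag{4}$$

This is trivial for $k=j$. Otherwise, Lemma 3 applied to $y^j-y^k$ gives a common blocker $c$ of $j$ and $k$ with $i\in\mathrm{De}(c)$. If $c\ne j$, then $i\in\mathrm{De}(p(j))$, which is false. So $c=j$, proving (4).

Call $j\in J\setminus\{\rho\}$ *active* if it blocks $k(S)$ for some data set $S$ that meets $N_j$. Active vertices have three properties.

1. *If $j$ is active, then it blocks $k(S)$ for every $S$ meeting $N_j$, and $w=y^j$ on $N_j$.* If $j$ blocks $k(S)$, then $w=y^j$ on $S\cap N_j$. By (4), $j$ then blocks $k(S')$ for every $S'$ that meets $S\cap N_j$. Since $N_j$ is connected by (C2), this spreads through all of $N_j$.
2. *If $j$ is active and $p(j)\ne\rho$, then $p(j)$ is active.* The set $N_j\cup N_{p(j)}=R_{p(p(j))}(j)$ is connected by (C2), so some $S$ meets both parts. By property 1, $j$ blocks $k(S)$, and hence so does $p(j)$.
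3. *If $j,j'$ are active and $p(j)=p(j')$, then $j=j'$.* The set $N_j\cup N_{j'}$ is connected by (C2), so some $S$ meets both parts. Both vertices then lie in the chain of blockers of $k(S)$, and they have the same parent.

By properties 2 and 3, the active vertices together with $\rho$ are exactly the blockers of one vertex $h\in J$. The set $\mathrm{De}(h)$ is the union of $\mathrm{De}(\rho)$ and the sets $N_j$ with $j$ active. All the vectors $y^k$ agree on $\mathrm{De}(\rho)$, so property 1 gives $w=y^h$ on $\mathrm{De}(h)$.

Finally, suppose that $w_i\ne0$ and $i\in S$. Then $i\in\mathrm{De}(k(S))$. So either $i\in\mathrm{De}(\rho)$, or $i\in N_j$ for a blocker $j$ of $k(S)$, which is then active. In both cases $i\in\mathrm{De}(h)$. Hence $w=y^h$, and Lemmas 1 and 2 finish the proof. ∎

### Complete Graphs

Call $G$ *transitive* if every proper descendant of a vertex is its child. The next lemma is used again in Section 5.

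**Lemma 4.** *Let $G$ be transitive and $B$ generic.*

*(a) If $A_h$ has two nonzero entries in $S$, then no other column has the same direction on $S$.*

*(b) Let $w$ be a patchwork with $w_i\ne0$. Suppose that $w$ agrees with $A_h$ at two distinct proper descendants $k,k'$ of $i$, both neighbors of $i$. Then $w_i=a_{ih}$.*

*Proof.* The nonzero off-diagonal entries of $A$ are as numerous as those of $B$, and they generate the same field over $\mathbb Q$. They are therefore algebraically independent.

For (a), proportionality would give $a_{ih}a_{i'l}=a_{il}a_{i'h}\ne0$ for some $i$ preceding $i'$. The factors from row $i'$ are off-diagonal, so $l=h$.

For (b), let $k$ precede $k'$. By (2), $w_k$ and $w_{k'}$ are nonzero. There are ancestors $l,l'$ of $i$ with

$$w_i=\frac{a_{kh}a_{il}}{a_{kl}}=\frac{a_{k'h}a_{il'}}{a_{k'l'}}.$$

The only factors from row $k'$ are $a_{k'h}$ and $a_{k'l'}$, and both are off-diagonal. Hence $l'=h$ and $w_i=a_{ih}$. ∎

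*Proof of Part 3(c).* Let the causal order be $1,\dots,d$, with $d\ge2$. By (C1), each $i<d$ has a later neighbor. Each $i\le d-2$ has two: if $c$ were the only one, then $i$ would be isolated in $R_c(i)=\{i,\dots,d\}\setminus\{c\}$, contrary to (C2).

The columns of $A$ have $d$ distinct directions on $\{d-1,d\}$. So the columns of a compatible matrix can be rescaled and labeled $w^1,\dots,w^d$, with $w^h=A_h$ on this pair. Downward induction, using (2) and Lemma 4(b), shows that $w^h=A_h$ on $\operatorname{supp}w^h$.

Let $h\le i<d$, and let $k$ be a later neighbor of $i$. Some $w^l$ has the direction of $A_h$ on $\{i,k\}$. It is nonzero at both vertices, so it equals $A_l$ there. Lemma 4(a) gives $l=h$, and hence $i\in\operatorname{supp}w^h$. Thus $w^h=A_h$, and Lemmas 1 and 2 apply. This completes the proof of Theorem 2. ∎

### Examples and Consequences

- A chain with nonzero coefficients satisfies Assumption 1. The design of consecutive pairs is decomposable and satisfies (C1), and every set in (C2) is an interval. The chain is therefore identifiable.
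- Consider $1\to3\leftarrow2$ with data sets $\{1,3\}$ and $\{2,3\}$. Condition (C1) holds, but $R_3(1)\cup R_3(2)=\{1,2\}$ is disconnected. There are finitely many compatible matrices, and more than one.
- The proof of Part 3(c) shows that a generic complete DAG is identifiable exactly when $d-1$ and $d$ are neighbors and every other variable has two later neighbors. Thus $2d-3$ suitably chosen bivariate data sets suffice, and no design with fewer neighboring pairs does.

The earlier theorem follows from Proposition 1, without Assumption 1.

**Corollary 1** (containing Theorem 2 of Huang et al. 2020). *Suppose that every data set shares at least two variables with another. Suppose also that each overlap of size at least two contains two variables whose rows of $A$ have only nonzero $2\times2$ minors. Then all data sets contain the last two variables of the causal order, the design is anchored, and $B$ is identifiable.*

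*Proof.* Let $Q$ consist of the last two variables. Their columns vanish outside $Q$, so the two rows in the hypothesis must be those of $Q$. Thus every data set contains $Q$. The column of a sink is a unit vector and cannot vanish on $Q$, so all sinks lie in $Q$.

The sets $Q\cup\{i\}$, for $i\in V$, form a decomposable design, and each lies within an original data set. A nonzero combination of two columns is nonzero at some vertex of $Q$, and that vertex is a neighbor of all others. Its support is therefore connected. Apply Proposition 1 and Lemmas 1 and 2. ∎

**Remark.** The criterion can be checked after fitting. If a model reproduces the data laws and satisfies the sufficient conditions above, then it is the only model that reproduces them.

## 5 Identifiability for Arbitrary Designs

Some restriction is needed in Part 3 of Theorem 2. Take $1\to2\to3\to4$ with the additional edge $1\to4$, and let the data sets be all six pairs. Conditions (C1) and (C2) hold trivially. With unit coefficients, the columns are

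$$(1,1,1,2)^\top,\quad(0,1,1,1)^\top,\quad(0,0,1,1)^\top,\quad(0,0,0,1)^\top.$$

Replacing the third column by $(0,0,1,2)^\top$ preserves the directions on every pair. For general nonzero coefficients, use $(0,0,1,a_{41}/a_{31})^\top$. So when the noise may shift, even measuring all pairs can fail.

To treat all designs, we associate an integer matrix $P_G$ with $G$. Call $(j,i)$ *primitive* if $i$ is a proper descendant of $j$ and no third vertex lies on all paths from $j$ to $i$. Assign distinct primes, among the first $d^2$, to the primitive pairs.

For $i\in\mathrm{De}(j)$, list in order the vertices $j=c_0,\dots,c_n=i$ that lie on all paths from $j$ to $i$. Consecutive pairs in this list are primitive. Let $(P_G)_{ij}$ be the product of their primes, which is 1 when $i=j$. All other entries of $P_G$ are zero.

**Theorem 3.** *Let $B$ be generic on $G$, and let the design be arbitrary.*

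1. *$B$ is identifiable if and only if (C1) holds and the only matrix compatible with $P_G$ is $P_G$. In particular, the answer depends only on $G$ and the design.*
2. *Deciding this property from $G$ and the design is coNP-complete, even if every data set has at most three variables.*

*Proof of Part 1.* For the list $c_0,\dots,c_n$ above, we have $a_{ij}=\prod_{\ell=1}^na_{c_\ell c_{\ell-1}}$. We first show that, for a primitive pair $(j,i)$, the entry $a_{ij}$ is irreducible as a polynomial in the edge coefficients.

Suppose that $a_{ij}=fg$ with $f,g$ nonconstant. Each coefficient has degree at most one in $a_{ij}$, so each edge on a path from $j$ to $i$ occurs in exactly one factor. The paths are exactly the unions of a monomial of $f$ and a monomial of $g$.

Two edges entering the same vertex must occur in the same factor, since no path contains both. The same holds for two edges leaving a vertex. Every path uses edges of both factors. So some interior vertex $v$ has its entering edges in one factor, say $f$, and its leaving edges in $g$.

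Fix a monomial of $f$ that enters $v$. Its union with any monomial of $g$ is a path through $v$, so every monomial of $g$ leaves $v$. Then every path visits $v$, contradicting primitivity.

Distinct primitive pairs give non-proportional polynomials, because a path determines its endpoints. By unique factorization and genericity, the primitive entries are a basis of the multiplicative group $\Gamma$ generated by the nonzero entries of $A$. Sending them to their primes defines an isomorphism $\phi$ from $\Gamma$ onto the corresponding group for $P_G$. Put $\phi(0)=0$, so that $\phi(A)=P_G$ entrywise.

Condition (C1) is necessary by Theorem 2, so assume it. The finiteness argument in Part 1 of that theorem used only the fact that column $j$ has support $\mathrm{De}(j)$. It thus applies to both $A$ and $P_G$, and shows that the nonzero entries of their compatible matrices lie in the respective groups. Applied entrywise, $\phi$ and $\phi^{-1}$ preserve zeros, ones, and proportionality of vectors. They therefore give a bijection between the two sets of compatible matrices, and Lemma 1 concludes the proof. ∎

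*Proof of Part 2.* Non-identifiability is certified either by the failure of (C1), or by a second matrix compatible with $P_G$. Under (C1), the nonzero entries of such a matrix are products of at most $d-1$ ratios of entries of $P_G$. They have polynomial bit length, and compatibility can be checked in polynomial time. So the problem is in coNP.

For hardness, we reduce graph 3-colorability (Garey, Johnson, and Stockmeyer 1976) to non-identifiability.

*Construction.* Given an undirected graph $F$, take variables $r,s,t$ together with

$$K=\{g_1,g_2,g_3\},\qquad L=\{f_1,f_2,f_3\}\cup\{p_v,q_v:v\text{ a vertex of }F\}.$$

The DAG has edges from $r$ to every other variable, edges from each member of $L$ to $s$ and $t$, and the edge $s\to t$. It is transitive. The data sets are:

- $\{s,t\}$, and $\{i,s\}$ and $\{i,t\}$ for $i\in L$;
- all pairs within $\{r\}\cup K$;
- $\{g_c,f_c,t\}$ for $c=1,2,3$;
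- $\{p_v,q_v\}$ for each vertex $v$ of $F$;
- $\{g_1,p_u,p_v\}$ and $\{g_2,q_u,q_v\}$ for each edge $uv$ of $F$.

*A coloring gives a second compatible matrix.* Given a proper 3-coloring, let $U_0=\{r\}\cup K$. For $c=1,2,3$, let $U_c$ contain $g_c,f_c,s,t$ and the variables $p_v,q_v$ for all $v$ of color $c$. In addition, put every $p_v$ in $U_1$ and every $q_v$ in $U_2$.

Replace column $r$ by the vector equal to $A_r$ on $U_0$ and zero elsewhere. Replace column $g_c$ by the vector equal to $A_r/a_{g_cr}$ on $U_c$ and zero elsewhere. The result differs from $A$ and is admissible in the order $r,K,L,s,t$.

Each of $U_0,\dots,U_3$ either contains a given data set, misses it, or meets it in one vertex that has no proper descendant in it. For the triples coming from edges of $F$, this holds because the coloring is proper. Hence no new direction appears.

Each data set lies within one of $U_0,\dots,U_3$, so the direction of $A_r$ survives. The direction of $A_{g_c}$ is supplied by the new column $g_c$ on the pairs containing $g_c$, and by the new column $r$ on the triples containing $g_c$. The new matrix is therefore compatible.

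*A second compatible matrix gives a coloring.* Let $A'\ne A$ be compatible, and write $W_h=\operatorname{supp}A'_h$. Recall that $h\in W_h$. By (2), a support that meets $L\cup\{s\}$ contains $s$ and $t$, and a support that contains $r$ contains $K$.

**Step 1: $A'_h=A_h$ for all $h\in L\cup\{s,t\}$.** Some column of $A'$ has the direction of $A_h$ on $\{s,t\}$. Rescale it to a vector $w$ that equals $A_h$ there. By Lemma 4(b), $w=A_h$ on $L\cap\operatorname{supp}w$.

If $w_{g_c}\ne0$, then $w$ has the direction of $A_r$ on $\{g_c,f_c,t\}$, since $w_t\ne0$. Then $A_h$ and $A_r$ have the same direction on $\{f_c,t\}$, contrary to Lemma 4(a). So $w$ vanishes on $K$, and hence at $r$. Thus $w$ agrees with $A_h$ on its support, which lies in $\mathrm{De}(h)$.

For $h=t$, the chosen column must therefore be column $t$. For $h=s$, it must then be column $s$. For $h\in L$, it must then be column $h$, so its support is all of $\{h,s,t\}$. In each case the unit diagonal gives $A'_h=A_h$.

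**Step 2: $W_g\cap(\{r\}\cup K)=\{g\}$ for all $g\in K$.** Since $K\subseteq W_r$, admissibility gives $r\notin W_g$. Suppose that some $W_g$ contains another member $g'$ of $K$, and take the first such $g$ in a triangular order for $A'$.

The direction of $A_g$ on $\{g,g'\}$ must come from a column whose support contains $g$ but not $g'$. This is not column $r$, column $g$, or a column from Step 1. It is therefore the column of another member of $K$. That member precedes $g$ and has $g$ in its support, contradicting the choice of $g$.

**Step 3: $W_r=\{r\}\cup K$.** Otherwise $t\in W_r$. Only columns $r$ and $g_c$ are nonzero at $g_c$, so column $g_c$ must supply the direction of $A_{g_c}$ on $\{g_c,f_c,t\}$. Then $t\notin W_{g_c}$, which forces $W_{g_c}=\{g_c\}$.

All columns other than $r$ would now equal those of $A$. By Lemma 4(a), $A'_r$ must have the direction of $A_r$ on every data set. Since $V$ is connected and $A_r$ has no zero entry, $A'_r=A_r$. This contradicts $A'\ne A$.

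**Step 4: the coloring.** By Steps 1 and 3, the direction of $A_r$ on $\{p_v,q_v\}$ comes from some column $g_c$. Give $v$ such a color $c$.

Suppose that adjacent vertices $u,v$ both receive color $c$. Then $W_{g_c}$ contains $p_u,p_v,q_u,q_v$. On each of the two triples for $uv$, the only direction with more than one nonzero entry is that of $A_r$. So $W_{g_c}$ contains both $g_1$ and $g_2$, contradicting Step 2. The coloring is therefore proper. ∎

## 6 Model Recovery

Under the hypotheses of Proposition 1, the model can be reconstructed in polynomially many arithmetic operations from the exact directions on each data set.

**Algorithm 1.**

1. Start at any data set of the junction tree. Let $W$ be that set, and list one vector for each of its directions.
2. Choose an unprocessed data set $S$ adjacent in the tree to a processed one, and take one vector for each direction on $S$.
3. Whenever a listed vector and a vector on $S$ are nonzero and proportional on $W\cap S$, rescale them to agree there and join them. Extend by zeros every vector, of either kind, that vanishes on $W\cap S$.
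4. Replace the list by the vectors from step 3, removing proportional duplicates. Replace $W$ by $W\cup S$, and return to step 2 until all data sets are processed.
5. Order the resulting columns so that the diagonal is nonzero, rescale it to one, and return $B=I-A^{-1}$.

The induction in Proposition 1 shows that every listed vector is the restriction of a multiple of a column. So the list has at most $d$ members after each round. Step 3 could miss a column only if that column vanished on $W\cap S$ and were nonzero on both $W$ and $S$. Connectedness of its support excludes this. Step 5 is a bipartite matching problem, whose solution is unique by the argument of Lemma 2.

## 7 Extensions to More General Cases

With hidden confounders or feedback, the data still have the form (1), but $A$ may be rectangular or non-triangular. Proposition 1 assumes neither squareness nor triangularity, and so it gives the following.

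**Corollary 2.** *Let the design and the matrix $A$ satisfy the hypotheses of Proposition 1. Any mixing matrix $A'$ that reproduces the data laws with independent non-Gaussian sources has the same directions on $V$ as $A$, whatever its number of columns.*

*Proof.* The first argument in Lemma 1 shows that $A$ and $A'$ have the same directions on each data set. By Proposition 1, every column of $A'$ is a multiple of a column of $A$. Then $A'$ also satisfies the hypothesis of Proposition 1, and exchanging the two matrices gives the reverse inclusion. ∎

The separate data sets thus determine the same mixing directions as one complete data set. The ambiguity that remains is the one studied for confounders by Hoyer et al. (2008), and for confounders together with cycles by Dai et al. (2026).

## 8 Conclusions

For anchored and decomposable designs, identifiability of a rank-faithful linear non-Gaussian model is equivalent to two connectivity conditions. For arbitrary designs, the first condition still characterizes finite ambiguity, while generic uniqueness is coNP-complete.

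These results concern population distributions and the full coefficient matrix. When the criterion fails, a rival model may share the true graph or may violate faithfulness. Exact conditions for identifying the graph alone, conditions for identification among faithful rivals only, and finite-sample guarantees remain to be found.
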